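# Quadratic Convergence for Constrained Optimization with Nondifferentiable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's method for constrained optimization converges quadratically using only first derivatives, provided the data are three times continuously differentiable and the solution is nondegenerate. We obtain a quadratic rate when the cost and the constraints need not be differentiable, and each evaluation supplies only values and one subgradient of a penalty function. The penalty function must grow quadratically at the solution and have one of two structures. If it is the maximum of $N$ hidden functions with Lipschitz Hessians, and each evaluation supplies the gradient of a maximal one, then $2n(N+2)$ evaluations square a bound for the error in $n$ variables. No constraint qualification, strict complementarity, or convexity is needed. If it has a regular active manifold, then $O(n^2)$ evaluations suffice, with a factor that depends only on a Hölder exponent. For locally Lipschitz semialgebraic data and almost every linear perturbation of the cost, the second result applies at every local minimizer of the penalty function. Both results are local and require suitable parameters. A safeguard that selects the parameters and can be attached to any global method is presented.

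**Key Words.** Constrained optimization, nondifferentiable optimization, quadratic convergence, restoration, exact penalty functions, active manifolds.

## 1. Introduction

We study an algorithm for constrained optimization problems whose cost and constraints may have kinks. An iteration has three parts: a splitting step finds the directions across the kinks, a restoration step moves in those directions, and a minimization step locates the solution in the remaining directions. The algorithm uses values and subgradients of a penalty function. It is not given the smooth pieces, the active manifold, the optimal value, a starting multiplier, or any second derivative.

Our starting point is Theorem 5.2 of Hager (Ref. 1). There, a restoration step, a multiplier update, and a fixed number of conjugate gradient iterations square the error. The analysis requires three continuous derivatives, independent active constraint gradients, strict complementarity, and the second-order sufficient condition. A descendant of this method is analyzed in Ref. 2.

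Later work removed the nondegeneracy assumptions with the help of second derivatives. Stabilized sequential quadratic programming (Refs. 3–5) converges quadratically near a primal-dual pair satisfying the second-order sufficient condition, and Wu, Wang, and Hu (Ref. 6) obtain a primal quadratic rate in that setting. Anitescu (Ref. 7) proves superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition. Qi (Ref. 8) allows semismooth gradients. In all these results, the data are differentiable.

Less is known when only values and subgradients are available. The VU-algorithm of Mifflin and Sagastizábal (Ref. 9) treats convex functions, and its superlinear rate counts outer steps, not evaluations. Davis and Jiang (Ref. 10) obtain a nearly linear, dimension-independent rate under quadratic growth and active manifold hypotheses similar to ours. Charisopoulos and Davis (Ref. 11) obtain superlinear convergence, but they require the optimal value and linear growth away from the solution set. At an isolated solution, linear growth excludes every smooth direction. The fast local results of Lewis and Wylie (Ref. 12) and of Gebken and Ulbrich (Ref. 13) use second or higher derivatives.

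Our main result, Theorem 4.1, shows that a bounded number of value and subgradient evaluations squares an error bound. Hence, accuracy $\epsilon$ costs $O(\log\log(1/\epsilon))$ evaluations. We assume quadratic growth of the penalty function, together with either a finite maximum structure (A) or a regular active manifold (B). Case (A) contains every problem covered by Hager's theorem, and it needs neither independence nor strict complementarity. Case (B) allows infinitely many pieces and is generic for locally Lipschitz semialgebraic data. We know of no earlier method in several variables that attains a superlinear rate, counted in such evaluations, under either set of hypotheses.

Several ingredients come from earlier work. The splitting into smooth and nonsmooth directions is that of Lemaréchal, Oustry, and Sagastizábal (Ref. 14) and Lewis (Ref. 15). Reference 11 treats linearizations as equations for the solution; we subtract opposite linearizations, which eliminates the optimal value. Jacobson and Oksman (Ref. 16) use Euler's identity as a linear equation for the minimizer of a smooth function. In case (A), we also use Kelley's method (Ref. 17) on a shrinking ball; compare Ref. 13. The new point is that a bounded number of evaluations yields a reduced value and a reduced gradient satisfying Euler's identity to third order, even when the pieces are degenerate.

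Our algorithm differs from Hager's, and we do not claim that it is cheaper on smooth problems. The analysis assumes exact arithmetic, and the convergence neighborhood may shrink rapidly with the dimension.

Section 2 states the hypotheses and shows when they hold. Section 3 analyzes splitting and restoration, and Section 4 proves the local convergence theorem. Section 5 attaches the local scheme to a global method.

## 2. Penalty Functions

Consider the program

$$\text{minimize } f(x),\quad\text{subject to } g_i(x)\le0\ \ (i\le l),\quad g_i(x)=0\ \ (l<i\le m),\quad x\in R^n, \tag{1}$$

with locally Lipschitz data. Put $h_0=0$, and let $h_1,h_2,\dots$ list all the $g_i$ together with the functions $-g_i$ for $i>l$. Given $r>0$, define

$$\nu(x)=\max_i h_i(x),\qquad F(x)=f(x)+r\nu(x).$$

Let $\partial$ denote the Clarke subdifferential. Let $D(x)$ be the union of the sets $\partial f(x)+r\partial h_i(x)$ over the indices with $h_i(x)=\nu(x)$. The map $D$ is locally bounded, has closed graph, and satisfies $\partial F(x)\subset\operatorname{conv}D(x)$; see Ref. 18.

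A feasible $x$ is a *Kuhn–Tucker point* if there are multipliers $\lambda_i\ge0$, $i\ge1$, with

$$\lambda_ih_i(x)=0,\qquad 0\in\partial f(x)+\sum_i\lambda_i\partial h_i(x).$$

In particular, a feasible $x$ with $0\in\operatorname{conv}D(x)$ is a Kuhn–Tucker point.

An *evaluation* at $x$ returns $f(x)$, $\nu(x)$, one maximal index $i$, and one vector $G(x)\in\partial f(x)+r\partial h_i(x)$. It determines the *cut*

$$\ell_x(z)=F(x)+G(x)\cdot(z-x).$$

Fix a point $x^*$ and put $F^*=F(x^*)$. We use the Euclidean norm, and $P_S$ is the orthogonal projector onto a subspace $S$. Our hypotheses are (Q) and one of (A), (B).

**(Q)** For some $\gamma>0$, we have $F(x)\ge F^*+\gamma|x-x^*|^2$ near $x^*$.

**(A)** Near $x^*$, $F=\max\{\varphi_1,\dots,\varphi_N\}$, where each $\varphi_j$ has a Lipschitz Hessian and $\varphi_j(x^*)=F^*$. Each evaluation returns $G(x)=\nabla\varphi_j(x)$ for some $j$ with $\varphi_j(x)=F(x)$.

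**(B)** There is a $C^3$ manifold $\mathcal M$ through $x^*$ on which $F$ is $C^3$, with the following properties. For $y\in\mathcal M$, let $\Pi_y$ be the projector onto the tangent space, and let $b(y)$ be the gradient of $F|_{\mathcal M}$. There are constants $c$, $\alpha_0>0$, and $\eta\in(0,1]$ such that

$$|\Pi_y\xi-b(y)|\le c|x-y|, \tag{2}$$

$$|F(x)+\xi\cdot(y-x)-F(y)|\le c|x-y|^{1+\eta}, \tag{3}$$

$$F(x^*+v)+F(x^*-v)-2F^*\ge\alpha_0|v|, \tag{4}$$

for all $x\in R^n$ and $y\in\mathcal M$ near $x^*$, all $\xi\in D(x)$, and all small $v$ normal to $\mathcal M$ at $x^*$.

Conditions (2) and (3) are versions of the regularity conditions of Ref. 19. Condition (4) says that $F$ has a kink across $\mathcal M$.

**Proposition 2.1.** Suppose that, near $x^*$, the equality constraints have Lipschitz Hessians, while $f$ and the inequality constraints are finite maxima of functions with Lipschitz Hessians. Suppose that evaluations use gradients of maximal pieces. If $x^*$ is a Kuhn–Tucker point and, for some $\gamma>0$,

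$$\max\{f(x)-f(x^*),\nu(x)\}\ge\gamma|x-x^*|^2\quad\text{near }x^*, \tag{5}$$

then (Q) and (A) hold for all sufficiently large $r$.

**Proof.** A piece of $F$ is a piece of $f$ plus $r$ times a piece of some $h_i$. Discarding the pieces that are not maximal at $x^*$ gives (A).

Put $e=|x-x^*|$. Each of $f$ and the $h_i$ lies above its subgradient linearizations at $x^*$, up to $O(e^2)$. With $\Lambda=\sum\lambda_i$, the Kuhn–Tucker conditions therefore give

$$f(x)-f(x^*)+\Lambda\nu(x)\ge-ce^2 .$$

Take $r\ge\Lambda+c/\gamma+1$. If $\nu(x)\ge\gamma e^2$, then $F(x)-F^*\ge\nu(x)\ge\gamma e^2$. Otherwise, (5) gives $F(x)-F^*\ge f(x)-f(x^*)\ge\gamma e^2$. □

**Remark 2.1.** For smooth data, the second-order sufficient condition at any one multiplier implies (5). Indeed, if (5) fails, there is a sequence tending to $x^*$ along which $f-f(x^*)\le o(e^2)$ and $\nu=o(e^2)$. A limiting direction of this sequence is critical, and the Hessian of the Lagrangian is nonpositive on it. Thus, Proposition 2.1 covers the setting of Ref. 1, Theorem 5.2, once the inactive constraints are dropped.

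**Remark 2.2.** For an example of (B), take no constraints and $f=\varphi+\|\Theta\|$. Here $\|\cdot\|$ is any norm, $\varphi$ and $\Theta$ are $C^3$, $\Theta(x^*)=0$, and the Jacobian $\Theta'(x^*)$ is surjective. Subgradients have the form $\nabla\varphi(x)+\Theta'(x)^T\zeta$, with $\zeta$ bounded and $\zeta\cdot\Theta(x)=\|\Theta(x)\|$. Taylor expansion gives (B) with $\mathcal M=\Theta^{-1}(0)$ and $\eta=1$.

We now introduce notation common to both cases. In case (A), put $a_j=\nabla\varphi_j(x^*)$ and let $V$ be the span of the $a_j$. In case (B), let $V$ be the normal space of $\mathcal M$ at $x^*$. Set

$$U=V^\perp,\qquad d=\dim U.$$

In case (B), an *anchor* is a point of $\mathcal M$ near $x^*$. In case (A), the only anchor is $x^*$, and we put $\Pi_{x^*}=P_U$, $b(x^*)=0$, and $\eta=1$.

In case (B), $\mathcal M$ has a $C^3$ parametrization $y(t)$, $t\in U$, for which $y(t)-x^*-t$ lies in $V$ and is $O(|t|^2)$. For small $v\in V$, consider $t\mapsto F(y(t)+v)-F(y(t))$. Its Clarke subgradients have the form $y'(t)^T(\xi-b(y(t)))$ with $\xi\in\operatorname{conv}D(y(t)+v)$. By (2), they are $O(|v|)$. The mean value theorem (Ref. 18) gives

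$$\big|F(y(t)+v)-F(y(t))-F(x^*+v)+F^*\big|\le c|t||v|. \tag{6}$$

Neither (4) nor (Q) was used to derive (6).

**Lemma 2.1.** Assume (Q) and either (A) or (B). There are constants $c$ and $\alpha>0$ such that, for every anchor $y$, every $x$ near $x^*$, and all small $v\in V$ and $s\in R^n$,

$$|\ell_x(y)-F(y)|\le c|x-y|^{1+\eta}, \tag{7}$$

$$|\Pi_yG(x)-b(y)|\le c|x-y|,\qquad b(x^*)=0, \tag{8}$$

$$F(y+v)+F(y-v)-2F(y)\ge\alpha|v|, \tag{9}$$

$$F(x^*+s)+F(x^*-s)-2F^*\ge\alpha|P_Vs|-c|s|^2. \tag{10}$$

**Proof.** In case (A), Taylor expansion of the returned piece gives (7) and (8). Since $x^*$ is a local minimizer, $0\in\operatorname{conv}\{a_j\}$. Hence,

$$\max_j a_j\cdot s-\min_j a_j\cdot s\ge\max_j|a_j\cdot s|.$$

The right side depends only on $P_Vs$ and is a norm on $V$. This gives (10), and (9) follows after decreasing $\alpha$.

In case (B), (Q) gives $b(x^*)=0$, so (7) and (8) follow from (3) and (2). Relations (4) and (6) give (9). Finally, (2) with $y=x^*$ and the mean value theorem give

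$$F(x^*\pm s)=F(x^*\pm P_Vs)+O(|s|^2).$$

Together with (4), this proves (10). □

The next result is a variant of the genericity theorems in Refs. 19 and 20. We include a proof for the form needed here.

**Proposition 2.2.** Let $f$ and the $g_i$ be locally Lipschitz and semialgebraic. For almost every $w\in R^n$, the program with cost $f(x)-w\cdot x$ has the following property: for every positive integer $r$, every local minimizer of its penalty function satisfies (Q) and (B).

**Proof.** It suffices to treat one $r$. We use two published facts.

(i) For a locally Lipschitz semialgebraic function, $R^n$ has a finite semialgebraic $C^3$ stratification such that the function is $C^3$ on each stratum, and the tangential part of every Clarke subgradient is the gradient of the restriction (Ref. 21).

(ii) A finite family of semialgebraic sets has a compatible finite semialgebraic $C^3$ stratification satisfying the Verdier condition and Whitney's condition (b) (Ref. 22). Explicitly, let a stratum $Y$ lie in the closure of a stratum $X$, and let $x\in X$ and $y\in Y$ approach a point of $Y$. Then unit vectors tangent to $Y$ at $y$ are within $O(|x-y|)$ of the tangent space of $X$ at $x$, and $y-x$ is within $o(|x-y|)$ of that space.

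Apply (i) to $f$ and the $h_i$. Take a common refinement on whose strata the set of maximal indices is constant. Apply (ii) to the parts of the graph of $F$ above these strata, and project the resulting strata of the graph to $R^n$. For $\xi\in D(x)$, the vector $(\xi,-1)$ is normal to the stratum through $(x,F(x))$. Hence, along every projected stratum $\mathcal M$, (ii) gives (2), and it gives (3) with $o(|x-y|)$ on the right.

Restrict $y$ to a compact semialgebraic neighborhood in $\mathcal M$. The supremum of the left side of (3) divided by $|x-y|$, over $0<|x-y|\le\tau$ and $\xi\in D(x)$, is a semialgebraic function of $\tau$. By compactness, it tends to zero with $\tau$. It is therefore $O(\tau^\eta)$ for some $\eta\in(0,1]$, which proves (3). Subtracting a linear function preserves (2) and (3).

Fix a stratum $\mathcal M$, with normal spaces $V_y$. The pairs $(y,w)$ with $y\in\mathcal M$ and $w\in b(y)+V_y$ form a manifold of dimension $n$. Sard's theorem, applied to $(y,w)\mapsto w$, shows that for almost every $w$, all critical points of the restriction of $F_w=F-w\cdot x$ to $\mathcal M$ are nondegenerate.

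Let $K_y$ be the set of $w$ for which $F(y+s)\ge F(y)+w\cdot s-o(|s|)$. It is a convex subset of $b(y)+V_y$. The pairs $(y,w)$ with $w$ on the boundary of $K_y$ relative to this affine space form a semialgebraic set of dimension less than $n$. Its projection to the $w$ variable has measure zero.

Choose $w$ outside these finitely many null sets, and let $x^*\in\mathcal M$ be a local minimizer of $F_w$. Then $w\in K_{x^*}$, and so $w$ is interior to $K_{x^*}$ relative to $b(x^*)+V$. Consequently, for some $\beta>0$,

$$F_w(x^*+v)\ge F_w(x^*)+\beta|v|\quad\text{for small }v\in V.$$

This gives (4). By (6), $F_w(y(t)+v)\ge F_w(y(t))+\beta|v|/2$ for small $t$ and $v$. Since $x^*$ is a nondegenerate minimizer on $\mathcal M$, (Q) follows. □

## 3. Restoration

Throughout Sections 3 and 4, assume (Q) and either (A) or (B). The algorithms use a radius $\rho$ and a parameter $M$. In case (B), they also use an integer $J>2/\eta$.

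The letter $c$ and the constants in $O(\cdot)$ depend only on the problem and on $r$; they do not depend on $M$, $J$, or $\rho$. Statements are made for *$M$ large and $\rho$ small*. This means that $M\ge M_0$, where $M_0$ depends only on the problem and on $r$, and that $\rho\le\bar\rho(M,J)$. Let $L$ bound $|G|$ and the Lipschitz constants of $F$ and $\nu$ near $x^*$.

**Lemma 3.1.** Let $q_1,\dots,q_k$ have norms at most $K$. Suppose that there are unit vectors $u_j$ with $q_j\cdot u_j\ge\delta>0$ and $q_i\cdot u_j=0$ for $i<j$. Then the least singular value of the matrix with columns $q_j$ is at least

$$\sigma=\delta^k/(\sqrt k\,K)^{k-1}.$$

If every $q_j$ is within $\epsilon$ of a subspace $S$, then every unit vector in their span $Z$ is within $\sqrt k\,\epsilon/\sigma$ of $S$. If also $\dim S=k$, then $|P_Z-P_S|\le\sqrt k\,\epsilon/\sigma$.

**Proof.** Each $q_j$ is at distance at least $\delta$ from the span of its predecessors. Thus, the product of the singular values is at least $\delta^k$, while each is at most $\sqrt k\,K$. A unit vector in $Z$ has a coefficient vector of norm at most $1/\sigma$, which proves the second claim. For subspaces of equal dimension, $|P_Z-P_S|$ is the largest distance from a unit vector in $Z$ to $S$. □

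A *probe* with center $z$, radius $R$, and unit direction $u$ consists of evaluations at $z+Ru$ and $z-Ru$. It produces the affine function $\ell_{z+Ru}-\ell_{z-Ru}$, whose gradient we call $w$. Writing $G_\pm=G(z\pm Ru)$, we have, for any $y$,

$$R\,w\cdot u=F(z+Ru)+F(z-Ru)-\ell_{z+Ru}(y)-\ell_{z-Ru}(y)+(G_++G_-)\cdot(y-z).$$

If $y$ is an anchor and $|z-y|\le R/M$, then (7) yields

$$w\cdot u\ge\frac{F(y+Ru)+F(y-Ru)-2F(y)}{R}-\frac{4L}{M}-cR^\eta. \tag{11}$$

**Algorithm 3.1** (Splitting at $x$)

Step 1. For $k=1,\dots,n$, choose a unit vector $u_k$ orthogonal to $q_1,\dots,q_{k-1}$. Probe with center $x$, radius $\rho$, and direction $u_k$ to obtain $w_k$. If $w_k\cdot u_k\ge1/M$, call $k$ *normal* and set $q_k=w_k$. Otherwise, set $q_k=u_k$.

Step 2. Let $W$ be the span of the $q_k$ with $k$ normal.

**Lemma 3.2.** If $|x-x^*|\le\rho/M$, then, for $M$ large and $\rho$ small,

$$\dim W=\dim V,\qquad|P_W-P_V|\le1/M. \tag{12}$$

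**Proof.** If $k$ is not normal, then (10) and (11), with $y=x^*$, give $|P_Vu_k|\le c/M$. These $u_k$ are orthonormal. For $M>c\sqrt n$, the projector $P_U$ is injective on their span, so there are at most $d$ of them.

For normal $k$, (8) gives $|P_Uq_k|\le c\rho$. Apply Lemma 3.1 to these vectors with $\delta=1/M$. For $\rho$ small, every unit vector in $W$ is within $1/M$ of $V$. Hence, there are at most $n-d$ normal indices. The two counts add to $n$, so both bounds are attained and (12) follows. □

**Algorithm 3.2** (Restoration of $z$ with radius $R$)

Step 1. For $k=1,\dots,\dim W$, choose a unit vector $u_k\in W$ orthogonal to $w_1,\dots,w_{k-1}$. Probe with center $z$, radius $R$, and direction $u_k$ to obtain an affine function $e_k$ with gradient $w_k$.

Step 2. Return the point $p$ closest to $z$ at which all the $e_k$ vanish, and the projector $P$ onto the orthogonal complement of the $w_k$.

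If $W=\{0\}$, the output is $p=z$ and $P=I$.

**Lemma 3.3.** Assume (12). Let $y$ be an anchor, $0<R\le\rho$, and $|z-y|\le R/M$. For $M$ large and $\rho$ small, the $w_k$ are independent and

$$|P-\Pi_y|\le cR,\qquad|p-y-\Pi_y(z-y)|\le cR^{1+\eta}. \tag{13}$$

**Proof.** By (12), $|u_k-P_Vu_k|\le1/M$ and $|P_Vu_k|\ge1/2$. Relations (9) and (11) give

$$w_k\cdot u_k\ge\alpha/2-6L/M-cR^\eta\ge\alpha/4.$$

By (8), $|\Pi_yw_k|\le cR$. Lemma 3.1, now with constants independent of $M$, gives independence and the first estimate.

By (7), $|e_k(y)|\le cR^{1+\eta}$. Since $e_k(p)=0$, the singular value bound gives

$$|(I-P)(p-y)|\le cR^{1+\eta}.$$

Also, $P(p-z)=0$, so that

$$P(p-y)=P(z-y)=\Pi_y(z-y)+O(R^2).$$

Adding the two components proves the second estimate. □

In case (B), restoration can be repeated.

**Algorithm 3.3** (Repeated restoration of $z$)

Step 1. Set $z_0=z$ and $R_i=\rho^{1+2i/J}$. For $i=0,\dots,J-1$, obtain $z_{i+1}$ by applying Algorithm 3.2 to $z_i$ with radius $R_i$.

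Step 2. Return $p=z_J$ and the last projector $P$.

**Lemma 3.4.** Assume (B) and (12). Let $|z-x^*|\le2\rho$ and $\operatorname{dist}(z,\mathcal M)\le\rho/M$. For $M$ large and $\rho$ small, there is $y\in\mathcal M$ with

$$|p-y|\le\rho^3,\qquad|P-\Pi_y|\le c\rho^2,\qquad|p-z|\le\operatorname{dist}(z,\mathcal M)+\frac{\rho}{2M}. \tag{14}$$

**Proof.** Let $y_i$ be the point of $\mathcal M$ closest to $z_i$, so that $\Pi_{y_i}(z_i-y_i)=0$. Suppose that $|z_i-y_i|\le R_i/M$, as is true for $i=0$. Since $R_i^{1+\eta}/R_{i+1}\le\rho^{\eta-2/J}$ and $\eta>2/J$, (13) gives

$$|z_{i+1}-y_i|\le cR_i^{1+\eta}\le R_{i+1}/M.$$

Thus, the supposition holds for $i+1$. The total displacement is at most $\operatorname{dist}(z,\mathcal M)+cJ\rho^{1+\eta}$. This keeps all the points near $x^*$ and proves the last estimate. For the other two, take $y=y_{J-1}$ and note that $R_J=\rho^3$ and $R_{J-1}\le\rho^2$. □

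## 4. Local Algorithms

If $\varphi$ has a Lipschitz Hessian, the trapezoidal rule gives

$$2(\varphi(x)-\varphi(x^*))=(\nabla\varphi(x)+\nabla\varphi(x^*))\cdot(x-x^*)+O(|x-x^*|^3). \tag{15}$$

When $\nabla\varphi(x^*)=0$, this is an approximate linear equation for $x^*$ and $\varphi(x^*)$. In general, a single cut of $F$ gives no such equation, since its slope need not be small. The following procedure constructs a value $\Phi$ and a slope $\Gamma$ that do.

**Algorithm 4.1** (Sample at $z$)

*Version A.* Let $\mathbf B$ be the closed ball with center $z$ and radius $R=M\rho^2$. Evaluate at $z_1=z$. For $k=1,2,\dots$, let $z_{k+1}$ minimize $m_k=\max_{i\le k}\ell_{z_i}$ over $\mathbf B$, evaluate there, and stop when

$$F(z_{k+1})\le m_k(z_{k+1})+\rho^3. \tag{16}$$

Choose a convex combination $\ell=\sum_{i\le k}\theta_i\ell_{z_i}$ with $\min_{\mathbf B}\ell=m_k(z_{k+1})$; it exists by the minimax theorem. Set $p=z$, $\Phi=\ell(z)$, and $\Gamma=\nabla\ell$.

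*Version B.* Apply Algorithm 3.3 to $z$ to obtain $p$ and $P$. Evaluate at $p$, and set $\Phi=F(p)$ and $\Gamma=PG(p)$.

In both versions, return the affine function $E(x)=2\Phi+\Gamma\cdot(x-p)$.

**Algorithm 4.2** (One iteration from $x$ and $\rho$)

Step 1. Compute $W$ by Algorithm 3.1.

Step 2. Restore $x$, using Algorithm 3.2 with radius $\rho$ in Version A and Algorithm 3.3 in Version B. Call the resulting point $\hat x$, and let $T$ be the range of the resulting projector.

Step 3. For $j=1,\dots,\dim T$, choose a unit vector $u_j\in T$ orthogonal to $q_1,\dots,q_{j-1}$. Sample at $\hat x\pm\rho u_j$ to obtain $E_j^\pm$, and set $q_j=\nabla(E_j^+-E_j^-)/\rho$.

Step 4. Let $x_+\in\hat x+T$ solve the linear equations $E_j^+(x_+)=E_j^-(x_+)$ for all $j$. Set $\rho_+=M^3\rho^2$.

**Theorem 4.1.** Assume (Q). Either assume (A) and use Version A, or assume (B) and use Version B with an integer $J>2/\eta$. There is $M_0$, independent of $J$, with the following property. For every $M\ge M_0$, there is $\bar\rho\in(0,1/(2M^3)]$ such that, if

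$$0<\rho_0\le\bar\rho,\qquad|x_0-x^*|\le\rho_0/M,$$

then the iterations of Algorithm 4.2 are well defined and, for all $k$,

$$|x_k-x^*|\le\rho_k/M,\qquad\rho_{k+1}=M^3\rho_k^2. \tag{17}$$

In particular, $|x_k-x^*|\le2^{-2^k}$. The number of evaluations per iteration is at most

$$4n+2dN\quad\text{in case (A)},\qquad4n+J(n+1)^2\quad\text{in case (B)}.$$

The proof depends on the following estimates for a sample.

**Lemma 4.1.** Assume (12), and suppose that

$$|z-x^*|\le2\rho,\qquad|P_V(z-x^*)|\le c_0\rho^2, \tag{18}$$

where $c_0$ depends only on the problem and on $r$. For $M$ large and $\rho$ small, the sample at $z$ satisfies

$$|p-z|\le\rho/M,\qquad|\Gamma|\le c\rho,\qquad|E(x^*)-2F^*|\le cM\rho^3. \tag{19}$$

Moreover, there is a point $p'$ with

$$|p'-z|\le\rho/M,\qquad\Phi\ge F(p')-\rho^3. \tag{20}$$

Version A uses at most $N+1$ evaluations.

**Proof.** *Version A.* For $\rho$ small, $R\le\rho/M$. On $\mathbf B$, a cut differs from the piece that generated it by at most $cR^2=cM^2\rho^4\le\rho^3$. Thus, (16) holds as soon as a piece is returned for the second time, which proves the count. It also follows that $\ell\le F+\rho^3$ on $\mathbf B$. By the choice of $\ell$,

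$$\Phi-R|\Gamma|=\min_{\mathbf B}\ell\ge F(z_{k+1})-\rho^3. \tag{21}$$

This gives (20) with $p'=z_{k+1}$.

To bound $\Gamma$, define

$$\beta_j=\varphi_j(z)-F^*,\qquad\psi(s)=\max_j(\beta_j+a_j\cdot s).$$

Since $a_j\in V$, (18) gives $|\beta_j|\le c\rho^2$. Since $0\in\operatorname{conv}\{a_j\}$, the polyhedral function $\psi$ attains a minimum $\psi_0$ between $\min\beta_j$ and $\max\beta_j$.

By Hoffman's theorem (Ref. 23), the distance to a nonempty polyhedron is at most a constant times the constraint violation, and the constant depends only on the coefficient matrix. Apply this to the system $a_j\cdot s\le\psi_0-\beta_j$ and the point $s=0$. We obtain a minimizer $s_0$ of $\psi$ with $|s_0|\le c\rho^2$. For $M$ large, $|s_0|\le R/2$.

On $\mathbf B$, we have $|\nabla\varphi_j-a_j|\le c\rho$, and so

$$|F(z+s)-F^*-\psi(s)|\le c\rho R\qquad\text{for }|s|\le R.$$

Using (21) and $\rho^3\le\rho R$, we obtain

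$$\Phi-R|\Gamma|\ge F^*+\psi_0-c\rho R.$$

On the other hand,

$$\Phi-R|\Gamma|/2\le\ell(z+s_0)\le F(z+s_0)+\rho^3\le F^*+\psi_0+c\rho R.$$

Subtraction gives $|\Gamma|\le c\rho$, with $c$ independent of $M$.

Let $j(i)$ be the piece returned at $z_i$, and put $G_i=G(z_i)$. Applying (15) to this piece at $z_i$ gives

$$2(\ell_{z_i}(z)-F^*)=(G_i+a_{j(i)})\cdot(z-x^*)+(G_i-a_{j(i)})\cdot(z-z_i)+O(\rho^3).$$

The second term on the right is $O(\rho R)$. Average with the weights $\theta_i$, and put $\bar a=\sum\theta_ia_{j(i)}$. Then

$$2(\Phi-F^*)=(\Gamma+\bar a)\cdot(z-x^*)+O(M\rho^3).$$

Now $\bar a\in V$ and

$$|\bar a|\le|\Gamma|+c\rho\le c\rho. \tag{22}$$

By (18), $\bar a\cdot(z-x^*)=O(\rho^3)$. This completes the proof of (19).

*Version B.* By (18), $\operatorname{dist}(z,\mathcal M)\le c\rho^2\le\rho/(2M)$. Lemma 3.4 gives $|p-z|\le\rho/M$, so (20) holds with $p'=p$. Let $y=y(t)$ be the point in (14); then $|t|\le c\rho$. By (8) and (14),

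$$\Phi=F(y)+O(\rho^3),\qquad\Gamma=b(y)+O(\rho^2),\qquad|b(y)|\le c\rho.$$

The function $t\mapsto F(y(t))$ is $C^3$ and has zero gradient at the origin. Since $y'(t)t=y-x^*+O(\rho^2)$, (15) gives

$$2(F(y)-F^*)=b(y)\cdot y'(t)t+O(\rho^3)=b(y)\cdot(y-x^*)+O(\rho^3).$$

These relations imply (19). □

**Proof of Theorem 4.1.** Consider one iteration with $|x-x^*|\le\rho/M$. Lemma 3.2 gives (12). After Step 2,

$$|\hat x-x^*|\le3\rho/M,\qquad|P_V(\hat x-x^*)|\le c\rho^2,\qquad|P_T-P_U|\le c\rho. \tag{23}$$

In case (A), this follows from (13) with $y=x^*$. In case (B), it follows from (14), because points $y\in\mathcal M$ satisfy $|P_V(y-x^*)|\le c|y-x^*|^2$ and $|\Pi_y-P_U|\le c|y-x^*|$.

By (23), $|P_Vu_j|\le c\rho$, so the points $\hat x\pm\rho u_j$ satisfy (18). Let $p_\pm,p'_\pm,\Phi_\pm,\Gamma_\pm$ be the quantities in the corresponding samples. Both $p_\pm-x^*$ and $p'_\pm-x^*$ are within $4\rho/M$ of $\pm\rho u_j$. Therefore, (Q) and (20) give

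$$\Phi_\pm-F^*\ge\gamma\rho^2/2.$$

By (19),

$$\pm\rho\,\Gamma_\pm\cdot u_j\ge\Gamma_\pm\cdot(p_\pm-x^*)-c\rho^2/M\ge\gamma\rho^2-cM\rho^3-c\rho^2/M\ge\gamma\rho^2/2.$$

Adding the two inequalities gives $q_j\cdot u_j\ge\gamma$. Also, $|q_j|\le c$. Lemma 3.1, applied to the vectors $P_Tq_j$, shows that the system in Step 4 is nonsingular and that its inverse is bounded independently of $M$, after each equation is divided by $\rho$.

Let $\tilde x$ be the projection of $x^*$ onto $\hat x+T$. By (23), $|\tilde x-x^*|\le c\rho^2$. The unknown value $F^*$ cancels from $E_j^+-E_j^-$, and (19) yields

$$|E_j^+(\tilde x)-E_j^-(\tilde x)|/\rho\le cM\rho^2+|q_j|\,|\tilde x-x^*|\le cM\rho^2.$$

Hence, $|x_+-\tilde x|\le cM\rho^2$. This also holds when $d=0$, since then $x_+=\tilde x=\hat x$. Because $c$ is independent of $M$, for $M$ large we conclude that

$$|x_+-x^*|\le cM\rho^2\le M^2\rho^2=\rho_+/M.$$

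Taking $\bar\rho\le1/(2M^3)$ ensures that $\rho_+\le\rho/2$. Induction proves (17), and $M^3\rho_k=(M^3\rho_0)^{2^k}$ gives the stated error bound.

In case (A), the number of evaluations is at most

$$2n+2(n-d)+2d(N+1)=4n+2dN.$$

In case (B), it is

$$2n+2d+2J(n-d)(2d+1)\le4n+J(n+1)^2.$$

This completes the proof. □

Estimate (17) gives root convergence order at least two for $x_k$. We do not claim a bound on $|x_{k+1}-x^*|/|x_k-x^*|^2$, since $x_k$ may be much closer to $x^*$ than its radius indicates. An inequality of the form in Ref. 1, including the multipliers, does hold for the first point $\xi_k$ evaluated in iteration $k$.

To estimate the multipliers in Version A, take one additional sample at $\hat x$. Let component $i$ of $\lambda_k$ be $r$ times the total weight of the cuts whose evaluation returned the index $i$.

**Corollary 4.1.** Under the hypotheses of Proposition 2.1, take $r$ sufficiently large and start Version A as in Theorem 4.1. If $\Lambda^*$ is the set of multipliers at $x^*$, then

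$$|\xi_{k+1}-x^*|+\operatorname{dist}(\lambda_{k+1},\Lambda^*)\le cM^3|\xi_k-x^*|^2.$$

**Proof.** By (23), the point $\hat x$ satisfies (18). Group the weights in its sample by piece. By (22), this gives a probability vector $\theta$ with $|\sum\theta_ja_j|\le c\rho_k$. Hoffman's theorem gives a probability vector $\theta^*$ with $\sum\theta_j^*a_j=0$ and $|\theta-\theta^*|\le c\rho_k$. Grouping $\theta^*$ by constraint and multiplying by $r$ produces an element of $\Lambda^*$. Thus, $\operatorname{dist}(\lambda_k,\Lambda^*)\le c\rho_k$.

Since $|\xi_k-x_k|=\rho_k$, we have $\rho_k/2\le|\xi_k-x^*|\le2\rho_k$. The result follows from (17). □

**Corollary 4.2.** Let the data be locally Lipschitz and semialgebraic. For almost every linear perturbation of the cost and every positive integer $r$, Theorem 4.1 applies to Version B at every local minimizer of $F$. With $J$, $M$, and the start chosen as in that theorem, accuracy $\epsilon<1/2$ is reached within

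$$\big(4n+J(n+1)^2\big)\,\big\lceil\log_2\log_2(1/\epsilon)\big\rceil$$

evaluations.

**Proof.** Combine Proposition 2.2 and Theorem 4.1. □

## 5. Global Algorithms

Theorem 4.1 requires a good starting point and suitable values of $r$, $M$, $J$, and $\rho_0$. We now remove the need to know them. Let $z_1,z_2,\dots$ be generated by any method for (1), called the *base method*. For smooth data, Algorithm 5.1 of Ref. 1 is one choice. As in Ref. 1, the local steps are monitored by a stationarity test. Our test costs one evaluation per iteration and adapts the perceptron argument of Ref. 24.

A *trial* is specified by a version, integers $r\ge1$ and $M\ge3$, a point $x_0$, and a radius with $0<M^3\rho_0\le1/2$. Set $J=M$ and $s_0=0$.

**Algorithm 5.1** (Iteration $j$ of a trial)

Step 1. Obtain $x_{j+1}$ and $\rho_{j+1}$ from Algorithm 4.2. Abandon the trial if one of its linear systems has dependent rows, or if a Version A sample has not stopped after $M$ evaluations.

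Step 2. Let $u=s_j/|s_j|$, or any unit vector if $s_j=0$. Evaluate at $\zeta_j=x_j-\sqrt{\rho_j}\,u$, and set $s_{j+1}=s_j+G(\zeta_j)$.

Step 3. Abandon the trial unless

$$|x_{j+1}-x_j|\le\rho_j,\qquad\nu(\zeta_j)\le M\sqrt{\rho_j},\qquad|s_{j+1}|\le M\sqrt{j+1}. \tag{24}$$

**Algorithm 5.2** (Stage $k$, for $k=1,2,\dots$)

Step 1. Compute $z_k$ by the base method.

Step 2. Run, one after another, all trials with $x_0=z_k$, $r\le k$, $M\le k$, and $\rho_0\in\{2^{-1},\dots,2^{-k}\}$. If every trial is abandoned, go to stage $k+1$.

This enumeration is chosen for simplicity of proof, not for efficiency.

**Lemma 5.1.** Let the data be locally Lipschitz. If a trial is never abandoned, its iterates converge to a Kuhn–Tucker point $\bar x$, and $|x_j-\bar x|\le2\rho_j\le2^{-2^j}$.

**Proof.** Since $\rho_{j+1}\le\rho_j/2$ and $M^3\rho_j\le2^{-2^j}$, the first test in (24) gives convergence and the error bound. Hence, $\zeta_j\to\bar x$, and the second test gives $\nu(\bar x)=0$.

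Because $D$ is locally bounded with closed graph, the distance from $G(\zeta_j)$ to $D(\bar x)$ tends to zero. The distance from the average $s_j/j$ to the compact set $\operatorname{conv}D(\bar x)$ therefore tends to zero. The third test gives $s_j/j\to0$, so $0\in\operatorname{conv}D(\bar x)$. □

**Lemma 5.2.** Let $x^*$ be feasible and satisfy (Q) and either (A) or (B) for a positive integer $r$. For $M$ large and $\rho_0$ small, a trial of the corresponding version with $|x_0-x^*|\le\rho_0/M$ is never abandoned.

**Proof.** Take $M\ge N+1$ in case (A) and $M>2/\eta$ in case (B). By Theorem 4.1 and Lemma 4.1, Step 1 always succeeds and $|x_j-x^*|\le\rho_j/M$. The first two tests in (24) follow when $M\ge\max\{2,2L\}$.

Since $F(\zeta_j)\ge F^*$, (7) gives

$$G(\zeta_j)\cdot(x^*-\zeta_j)\le c\rho_j^{(1+\eta)/2}.$$

Since $x^*-\zeta_j=\sqrt{\rho_j}\,u+O(\rho_j)$, it follows that $G(\zeta_j)\cdot u\le c\rho_j^{\eta/2}$. We have $\rho_j\le2^{-j}\rho_0$, so we may take $\rho_0$ small enough that $c\sqrt j\,\rho_j^{\eta/2}\le1$ for all $j$. If $|s_j|\le M\sqrt j$, then

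$$|s_{j+1}|^2\le M^2j+2M+L^2\le M^2(j+1)$$

for $M$ large. The third test follows by induction. □

**Theorem 5.1.** Let the data be locally Lipschitz. Exactly one of the following occurs in Algorithm 5.2.

(i) After finitely many evaluations, a trial begins that is never abandoned. Its iterates converge to a Kuhn–Tucker point $\bar x$, with $|x_j-\bar x|\le2^{-2^j}$. Each iteration uses at most $4n+M(n+1)^2+1$ evaluations, where $M$ is the fixed parameter of that trial.

(ii) Every trial is abandoned, and the entire base sequence is generated. No feasible accumulation point of this sequence satisfies (Q) together with (A) or (B) for any positive integer $r$.

**Proof.** Each stage has finitely many trials, and an abandoned trial uses finitely many evaluations. If some trial is never abandoned, Lemma 5.1 gives the convergence statement in (i). The evaluation bound follows from the counts in the proof of Theorem 4.1, with $J=M$ and with at most $M$ evaluations per Version A sample.

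Otherwise, every $z_k$ is generated. Suppose that a feasible accumulation point $x^*$ satisfies the stated hypotheses for some $r$. Fix $M$ and $\rho_0=2^{-i}$ as in Lemma 5.2. There is $k\ge\max\{r,M,i\}$ with $|z_k-x^*|\le\rho_0/M$. The corresponding trial in stage $k$ is never abandoned, a contradiction. □

Thus, quadratic convergence to a Kuhn–Tucker point occurs whenever the base method would accumulate at a feasible point covered by Theorem 4.1 for some positive integer $r$. The limit need not be that accumulation point, since an earlier trial may converge to another Kuhn–Tucker point.
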